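\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\perm}{\mathsf{k}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}

\title{Computational Limits of Physics-Constrained Forward Modeling\\ for Two-Phase Reservoir Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Physics-informed neural operators (PINO) for reservoir simulation are trained on the residual of the fully implicit finite-volume scheme and are expected to cover a production history in a few evaluations. We prove three obstructions to doing this for arbitrary geology. They occur in incompressible two-phase flow whenever the total mobility is not constant, however favorable the mobility ratio.

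\textbf{(1) Complexity of the implicit timestep.}
For constant total mobility, a timestep has a unique solution, computable in polynomial time. In every other case the timestep is $\PPAD$-complete (Theorem~\ref{thm:step}). Hardness holds at a constant residual tolerance, on two-layer Cartesian grids with contrast independent of the grid size, and below any prescribed CFL number. Hence no polynomial-size network always attains a small residual, unless polynomial-size circuits compute Nash equilibria.

\textbf{(2) Residual versus Jacobian.}
On one fixed reservoir, no continuous operator has uniformly small residual, and every Lipschitz operator $\cG$ satisfies $\E\norm{R}^2\cdot\E(1+\norm{D\cG})^2\ge c>0$ (Theorem~\ref{thm:jac}). Driving the physics loss to zero forces the Jacobian to diverge. This result is unconditional.

\textbf{(3) Long-horizon forecasting.}
The continuum equations can iterate any Boolean circuit indefinitely (Theorem~\ref{thm:pde}). Forecasting to constant accuracy is therefore $\mathsf P$-hard over polynomial horizons and $\PSPACE$-hard over exponential ones, independently of the discretization.
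\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

\subsection{Motivation}

Much of the cost of reservoir simulation lies in the nonlinear equations of the fully implicit upwind scheme. Neural operators \cite{fno,pino} are meant to avoid that cost. Etienam et al.\ \cite{source} train an autoregressive Fourier neural operator (FNO) with the residual $R$ of this scheme as a penalty, and forecast nine years of the Norne benchmark in thirty steps.

Their analysis argues that the timestep defines a Lipschitz map, that the penalty draws the network's Jacobian towards the Jacobian of that map, and that rollout errors are then bounded uniformly in time \cite[Sections 2 and 6]{source}. These conclusions rest on coercivity and dissipativity hypotheses. A sequel \cite{sequel} attributes contraction to the monotonicity of upwinding, and notes that the property is not certified for the trained operator.

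\subsection{The forward-modeling problem and its mathematical obstacles}

Three questions underlie this program. Can a small residual be reached at polynomial cost? Can it be reached by a map with a moderate Jacobian? Can a few network evaluations replace a long sequence of timesteps?

The implicit scheme is known to have solutions \cite{ehm}. Kwok and Tchelepi \cite{kt} proved unique solvability at every CFL number in one dimension, where the scheme is monotone. When the total flux is prescribed, viscous transport can be solved one cell at a time \cite{nl}. A large literature seeks solvers that converge for every step size, through damping \cite{jtl}, trust regions \cite{wt} or continuation \cite{yta,homotopy}. We know of no earlier complexity lower bound for the coupled step.

On forecasting, the closest work is Machta's proof that diffusion-limited aggregation and a network model of fluid invasion are $\mathsf P$-complete \cite{machta}. Our result concerns the Darcy-scale partial differential equations with any nonconstant total mobility. Its gates can be reset and reused, which is what gives $\PSPACE$-hardness.

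Several ideas come from elsewhere. Saturation-dependent resistance has analogues that produce logic in microfluidics \cite{bubble} and bistability in pipe networks \cite{geddes}. Computation has also been embedded in Euler flows \cite{euler}. We deduce limits on architectures from circuit depth as was done for transformers in \cite{ms}. This differs from approximation-theoretic lower bounds for operator learning \cite{ls}.

\subsection{Overview of contributions}

\begin{enumerate}[(i)]
\item \textbf{Logic from mobility coupling} (Section~\ref{sec:gates}). A row of cells senses one flux in series and adds the responses in parallel. This turns an arbitrarily weak mobility variation into a logic gate.
\item \textbf{A dichotomy for the timestep} (Section~\ref{sec:step}). We classify the complexity of the implicit step for every admissible pair of mobilities. Hardness persists with only three wells.
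\item \textbf{A residual--Jacobian tradeoff} (Section~\ref{sec:jac}). No CFL restriction guarantees uniqueness, or even a continuous choice of approximate solution.
\item \textbf{Computation in the continuum} (Section~\ref{sec:pde}). Every solution in a suitable reservoir carries out a prescribed computation. This yields conditional depth and size lower bounds for surrogates.
\end{enumerate}

These are worst-case results. The reservoirs are engineered and the constants are large. They show that general guarantees must restrict the geology or the inputs, and they do not dispute the accuracy measured on Norne.

% ============================================================
\section{Mathematical Preliminaries}
% ============================================================

\subsection{Constitutive laws}

We study incompressible water--oil flow without gravity, a gas-free case of the equations in \cite{source}. The water saturation is $S$, and $a^+=\max(a,0)$.

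\begin{assumption}[Phase mobilities]\label{ass:laws}
The mobilities $\lambda_w,\lambda_o$ are fixed continuous piecewise polynomials on $[0,1]$ with rational coefficients and breakpoints. The first is strictly increasing with $\lambda_w(0)=0$. The second is strictly decreasing with $\lambda_o(1)=0$.
\end{assumption}

This includes strictly monotone tables and Corey laws with integer exponents. The total mobility $\lambda=\lambda_w+\lambda_o$ is positive, and the fractional flow $f=\lambda_w/\lambda$ is Lipschitz and strictly increasing.

Suppose $\lambda$ is not constant. Then $f'>0$ and $\lambda'\neq0$ on some interval inside one polynomial piece. After exchanging the names of the phases if necessary, $\lambda'<0$ there. After rescaling the mobilities, we can fix rationals $0<s_0<s_1<1$ and $0<c_0<1$ with
\begin{equation}\label{eq:window}
\lambda(s_0)=1,\qquad c_0\le f',\,-\lambda'\le c_0^{-1}\ \text{ on }[s_0,s_1],\qquad \ell:=s_1-s_0\le c_0^3/8 .
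\end{equation}
In particular $7/8\le\lambda\le1$ on $[s_0,s_1]$. The exchange changes which phase is injected. This is harmless, because Lemma~\ref{lem:gate} holds for any injected composition.

\subsection{The finite-volume residual}

A \emph{reservoir} consists of $N$ active cells of a Cartesian grid. It has pore volumes $V_i>0$, face transmissibilities $T_{ij}=T_{ji}\ge0$, water injection rates $q^I_i\ge0$ and liquid production rates $q^P_i\ge0$. A face with $T_{ij}=0$ is a sealing fault. A \emph{pressure well} is an extra neighbor $j$ of a cell, with prescribed $p_j$ and $S_j=1$. Every connected component has a pressure well.

With upstream weighting, the total flux from $i$ to $j$ is
\begin{equation}\label{eq:flux}
u_{ij}=T_{ij}\bigl[\lambda(S_i)(p_i-p_j)^+-\lambda(S_j)(p_j-p_i)^+\bigr].
\end{equation}
For a step of length $\tau$ from the state $S^-\in[0,1]^N$, the phase residuals $R=(R^w,R^o)$ are given by
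\begin{align}
R^w_i&=\frac{V_i}{\tau}(S_i-S_i^-)+\sum_j\bigl[f(S_i)u_{ij}^+-f(S_j)u_{ji}^+\bigr]+q_i^Pf(S_i)-q_i^I,\notag\\
R^w_i+R^o_i&=\sum_ju_{ij}+q_i^P-q_i^I.\label{eq:total}
\end{align}
Combining them gives
\begin{equation}\label{eq:transport}
(1-f(S_i))R^w_i-f(S_i)R^o_i=\frac{V_i}{\tau}(S_i-S_i^-)+\sum_ju_{ji}^+\bigl(f(S_i)-f(S_j)\bigr)+q_i^I\bigl(f(S_i)-1\bigr).
\end{equation}

\begin{definition}[Approximate timestep]
An \emph{$\varepsilon$-solution} is a pair $(p,S)\in\R^N\times[0,1]^N$ with $\norm{R}_\infty\le\varepsilon$. Its \emph{CFL number} is
\[
\max_i\ \frac{\tau\operatorname{Lip}(f)}{V_i}\Bigl(\sum_j|u_{ij}|+q_i^I+q_i^P\Bigr).
\]
The problem \textsc{Step} asks for an $\varepsilon$-solution, given rational data and a rational $\varepsilon>0$.
\end{definition}

\subsection{Circuits and networks}

\begin{definition}[NOR circuit]
A \emph{NOR circuit} is a directed graph, possibly cyclic, with in-degrees and out-degrees at most two. Its vertices are \emph{gates}. A \emph{solution} labels the arcs by $0$, $1$ or $\bot$ so that at each gate:
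\begin{enumerate}[({G}1)]
\item if all incoming arcs are $0$, or there are none, then all outgoing arcs are $1$;
\item if some incoming arc is $1$, then all outgoing arcs are $0$;
\item if there are two outgoing arcs, then at least one differs from $\bot$.
\end{enumerate}
\end{definition}

A gate with one input is an \emph{inverter}. Two inverters in series transmit the values $0$ and $1$, and can duplicate them.

The class $\PPAD$ is the class of search problems for which finding a Nash equilibrium is complete \cite{dgp}. It is believed not to have polynomial-size circuits.

\begin{theorem}[Deligkas, Fearnley, Hollender and Melissourgos {\cite[Corollary 2.3]{pure}}]\label{thm:pure}
Finding a solution of a NOR circuit is $\PPAD$-hard.
\end{theorem}

The cited statement concerns \textsc{Pure-Circuit} with NOR, NOT and PURIFY gates, where every variable is the output of one gate and the input of one gate. Its variables are our arcs. Its PURIFY gate is realized by an inverter followed by an inverter with two outputs.

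We regard a network evaluated in finite precision as a Boolean circuit. Polynomially many operations on polynomially many bits give polynomial size. An FNO layer of polynomial size has polylogarithmic depth, since this is true of sums, products, discrete Fourier transforms and the usual activations. The weights may depend arbitrarily on the reservoir, so training is unrestricted.

% ============================================================
\section{Logic Gates in the Finite-Volume Scheme}\label{sec:gates}
% ============================================================

\subsection{The reservoir of a circuit}

Assume \eqref{eq:window}. Fix a rational $\tau\in(0,1]$, put $n=\lceil32/(c_0^2\ell\tau)\rceil$, and let $K$ be a large integer.

Each gate $v$ becomes a straight row of cells, its \emph{rail}. The rail starts with cells $L,H$, has one \emph{section} of $n$ \emph{stages} $(A_k,X_k,B_k)$ for each outgoing arc, and ends with a cell $Z$. Stages are numbered consecutively along the rail. For an arc from $v$ to $v'$, a path of cells called the \emph{collector} runs beside the corresponding section and continues to the cell $L$ of $v'$:
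\[
\begin{array}{rcccl}
L-H-A_1- & X_1 & -B_1-\cdots-A_n- & X_n & -B_n-\cdots-Z\\
 & | & & | & \\
 & \circ & -\ \circ\ -\cdots-\ \circ\ - & \circ & -\cdots-L\text{ of }v'.
\end{array}
\]
The data are as follows.
\begin{itemize}
\item The face from $X_k$ to the collector, called a \emph{rung}, has transmissibility $1$. All other connections shown have transmissibility $K$. The remaining faces are sealed.
\item The cell $Z$ is joined, with transmissibility $K$, to a pressure well at $p=1$.
\item The cell $H$ has injection rate $K+6$, and $L$ has production rate $K+n\operatorname{indeg}(v)$. Each $B_k$ has injection rate $1$, except that $B_n$ has rate $6$.
\item The cells $X_k$ have pore volume $1$. All others have pore volume $K^2$.
\item The cells $A_k$ of $v$ have $S^-=\alpha_v\in[s_0,s_1]$. All others have $S^-=s_0$. The gate is \emph{loaded} if $\alpha_v=s_1$ and \emph{empty} if $\alpha_v=s_0$.
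\end{itemize}

\paragraph{Layout.}
Draw the circuit on a square lattice of polynomial size, with arcs along edge-disjoint paths that may cross. Insert two loaded inverters on every lattice edge used. These transmit $0$ and $1$, and all arcs now have bounded length. Magnify the drawing by a factor proportional to $n$ and place the rails and collectors in one layer. At each crossing, one collector passes through a second layer above.

Deleting the rungs leaves one tree per gate, consisting of its rail and its incoming collectors. Each tree has one pressure well, and its size is bounded in terms of $n$ alone.

\paragraph{Signals.}
Let $a_k$ be the flux from $A_k$ to $X_k$, let $r_k$ be the flux leaving $X_k$ through its rung, and put $y_k=1-r_k$. The \emph{signal} $Y_e$ of an arc $e$ is the sum of the $y_k$ over its section. We label $e$ by $0$ if $Y_e\le1$, by $1$ if $Y_e\ge14$, and by $\bot$ otherwise.

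The mechanism is simple. A positive flux $a_k$ carries the less mobile mixture into $X_k$ and throttles its rung. The next gate's producer then draws more from its own cell $H$, which reverses the flow along that gate's rail.

\subsection{Every approximate solution obeys the logic}

\begin{lemma}[Gate lemma]\label{lem:gate}
There is $K$, depending only on the mobilities and $\tau$, with the following property. Put $\varepsilon=1/K$. For every circuit, all loads $\alpha_v$ and any composition of the injected fluid, every $\varepsilon$-solution satisfies:
\begin{enumerate}[(a)]
\item $\norm{p}_\infty\le2$, and the CFL number is at most $C\tau$, where $C$ depends only on the mobilities;
\item every arc leaving an empty gate has label $0$;
\item every loaded gate obeys (G1)--(G3), and in case (G1) its outgoing signals are at least $15$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ may depend on the mobilities and $\tau$, but not on $K$ or the circuit.

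\textit{Step 1: Pressures.}
Let $P=\norm{p}_\infty$. Rung fluxes are $O(P)$. For a face of a tree, sum \eqref{eq:total} over the cells that it separates from the pressure well. The terms $\pm K$ are absent or cancel, except when the face is $HL$. So the flux from $H$ to $L$ is $K+O(1+P)$, and every other tree flux is $O(1+P)$.

A tree face satisfies $|u_{ij}|\ge K(\min\lambda)|p_i-p_j|$. Hence
\[
P\le1+1/\min\lambda+O\bigl((1+P)/K\bigr),
\]
and $P=O(1)$ for large $K$. All fluxes and rates are now $O(K)$, so \eqref{eq:transport} gives $S_i=S_i^-+O(1/K)$ in every cell of volume $K^2$. In particular $\lambda(S_H)=1+O(1/K)$, and the pressure drop from $H$ to $L$ is $1+O(1/K)$. Thus $p=1+O(1/K)$ from $H$ to $Z$, and $p=O(1/K)$ in $L$ and the collectors.

It follows that $r_k=\lambda(S_{X_k})+O(1/K)>0$. The flux from $H$ to $L$ is $K+\sum_{e\text{ into }v}Y_e+O(1/K)$. Up to errors $O(1/K)$, the balances therefore read
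\begin{equation}\label{eq:rail}
a_1=6-\sum_{e\text{ into }v}Y_e,\qquad a_{k+1}=a_k+y_k+5\cdot\mathbf 1_{\{k=n\}} .
\end{equation}

\textit{Step 2: One stage.}
Write $S=S_{X_k}=s_0+z$. Equation \eqref{eq:transport} becomes
\begin{equation}\label{eq:stage}
z/\tau=a_k^+\bigl(f(\alpha_v)-f(S)\bigr)+(r_k-a_k)^+\bigl(f(s_0)-f(S)\bigr)+O(1/K).
\end{equation}
The first two terms on the right are nonnegative if $S<s_0$ and nonpositive if $S>\alpha_v$. So $S$ is within $O(1/K)$ of $[s_0,\alpha_v]$. Replace it by the nearest point of that interval, which changes only the error terms. By \eqref{eq:window}, $y_k$ lies between $c_0z$ and $z/c_0$, up to $O(1/K)$. For an empty gate $z=0$, which proves (b). In general \eqref{eq:stage} gives
\begin{equation}\label{eq:ybound}
-O(1/K)\le y_k\le(\tau/c_0)\,a_k^++O(1/K).
\end{equation}

If the gate is loaded and $a_k\ge2$, then $(r_k-a_k)^+=0$ and $z/\tau\ge2c_0(\ell-z)-O(1/K)$. Therefore
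\begin{equation}\label{eq:on}
y_k\ge c_0^2\ell\tau/2-O(1/K).
\end{equation}

\textit{Step 3: One loaded gate.}
Call $a_1$ and $a_{n+1}$ the entry fluxes of the two sections. If an entry flux is at least $3$, then $a_k\ge2$ throughout the section, by \eqref{eq:rail} and \eqref{eq:ybound}. So $Y\ge15$ by \eqref{eq:on} and the choice of $n$. If an entry flux is at most $-1$, induction along the section gives $a_k<0$ and $y_k=O(1/K)$. So $Y=O(1/K)$.

If all inputs are $0$, both entry fluxes are at least $4-O(1/K)$. This proves (G1) with $Y\ge15$. If an input is $1$, then $a_1\le-8+O(1/K)$. The first signal is then $O(1/K)$, so $a_{n+1}\le-3+O(1/K)$. This proves (G2). Finally, either $a_1\le-1$ and the first output is $0$, or $a_{n+1}\ge4-O(1/K)$ and the second output is $1$. This proves (G3).

\textit{Step 4: The CFL number.}
By \eqref{eq:rail} and \eqref{eq:ybound}, $a_k\le12\exp(2n\tau/c_0)$ for large $K$. Since $n\tau\le32/(c_0^2\ell)+1$, this is bounded by a constant depending only on the mobilities. By \eqref{eq:ybound}, so is every signal. Then \eqref{eq:rail} bounds $a_k$ from below in the same way. The cells $X_k$ therefore have CFL number at most $C\tau$. The other cells have CFL number $O(1/K)$.
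\end{proof}

% ============================================================
\section{The Implicit Timestep: A Complexity Dichotomy}\label{sec:step}
% ============================================================

\subsection{Classification}

\begin{theorem}[Complexity of the implicit timestep]\label{thm:step}
Let Assumption~\ref{ass:laws} hold.
\begin{enumerate}[(a)]
\item An exact solution always exists, and \textsc{Step} belongs to $\PPAD$.
\item If $\lambda$ is constant, the exact solution is unique and \textsc{Step} is solvable in polynomial time.
\item If $\lambda$ is not constant, \textsc{Step} is $\PPAD$-complete. More precisely, for every $\nu>0$ there are constants $\tau,K,\varepsilon$ for which it is hard on two-layer grids with bounded rates and
\[
T_{ij}\in\{0,1,K\},\qquad V_i\in\{1,K^2\},\qquad S_i^-\in\{s_0,s_1\},
\]
on which every $\varepsilon$-solution has CFL number at most $\nu$. The reservoir and its wells depend only on the size of the encoded circuit. The circuit itself is encoded in $S^-$.
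\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a).}
For fixed $S$, the right side of \eqref{eq:total} is the gradient in $p$ of
\[
\tfrac12\sum_{(i,j)}T_{ij}\lambda(S_i)\bigl((p_i-p_j)^+\bigr)^2+\sum_i(q_i^P-q_i^I)p_i ,
\]
where the first sum runs over ordered pairs, including pressure wells. This function is strongly convex with modulus at least $2^{-\poly}$ in the input length. Its minimizer $p(S)$ is thus Lipschitz with constant $2^{\poly}$. It solves a convex quadratic program, so it is computable exactly in polynomial time \cite{ktk}.

Put $\rho(S)=R^w(p(S),S)$, which equals the right side of \eqref{eq:transport}. Then $\rho_i\le0$ when $S_i=0$, and $\rho_i\ge0$ when $S_i=1$. Let $\Phi(S)$ be the projection of $S-\rho(S)$ onto $[0,1]^N$, and suppose $\norm{\Phi(S)-S}_\infty\le\delta$. If $\rho_i>\delta$, then $S_i\le\delta$, and comparison with $S_i=0$ gives $\rho_i\le\operatorname{Lip}(\rho)\delta$. The case $\rho_i<-\delta$ is symmetric. So $\norm{\rho(S)}_\infty\le(1+\operatorname{Lip}(\rho))\delta$.

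Brouwer's theorem gives an exact solution. Finding $S$ with $\norm{\Phi(S)-S}_\infty\le\delta$ is in $\PPAD$ for polynomial-time computable self-maps of the cube with Lipschitz constant $2^{\poly}$ \cite{ey}.

\textit{Part (b).}
This is the classical reordering argument \cite{nl}. The pressure does not depend on $S$. Visit the cells in order of decreasing pressure. Each $\rho_i$ depends only on $S_i$ and earlier saturations, and is strictly increasing in $S_i$. Its root is unique, and bisection reaches any tolerance.

\textit{Part (c).}
Choose $\tau$ with $C\tau\le\nu$, and take $K,\varepsilon$ from Lemma~\ref{lem:gate}. We build one programmable circuit for each size $m$. It has $m$ \emph{main} gates, each with two inputs and two outputs. Each output feeds a tree of double inverters that makes $2m$ copies. Each input is fed by a tree that computes the OR of $2m$ leaves, an OR being a gate followed by an inverter. For every output--input pair, join one copy to one leaf through two inverters, and call the second a \emph{switch}.

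Given a NOR circuit with $m$ gates, identify its gates with the main gates and its arcs with output--input pairs. Load the switches of these pairs, leave the other switches empty, and load all remaining gates.

Take any $\varepsilon$-solution. By Lemma~\ref{lem:gate}, an unused input receives $0$, and a used input receives the label of its source whenever that label is $0$ or $1$. The labels on the outputs of the main gates therefore solve the given circuit. They are computable from $(p,S)$ in polynomial time, so Theorem~\ref{thm:pure} applies.
\end{proof}

\begin{corollary}[No polynomial-size operator has small residual]\label{cor:size}
Suppose $\lambda$ is not constant and $\PPAD$ does not have polynomial-size circuits. Then there is a sequence of reservoirs for which no polynomial-size networks map every $S^-\in\{s_0,s_1\}^N$ to an $\varepsilon$-solution. For each $\delta>0$, the same holds if one asks only for root-mean-square residual at most $N^{-\delta}$.
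\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:step}(c). For the second, take disjoint copies of a hard instance with $N_0$ cells. Use enough copies that the total size satisfies $2N_0N^{-2\delta}\le\varepsilon^2$, with $N=\poly(N_0)$. By averaging, some copy has sum of squared residuals at most $\varepsilon^2$, and it can be found by evaluating $R$.
\end{proof}

\subsection{Few wells and additional physics}

\begin{proposition}[Three wells suffice]
If $\lambda$ is not constant, \textsc{Step} is $\PPAD$-hard at constant tolerance on six-layer grids with three pressure wells and no rate wells. The nonzero coefficients and their inverses are polynomially bounded.
\end{proposition}

\begin{proof}
Let $N$ bound the size of the grid containing a hard instance, and let $W$ be a large power of $N$. Replace each well by a buffer cell directly below its cell. Underneath, add three horizontal sheets with pressure wells at $W$, $-W$ and $1$. Vertical shafts join the buffers of injectors, producers and cells $Z$ to these sheets, respectively. They pass through isolated small holes in the other sheets.

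New cells have volume $W$ and $S^-=s_0$. New connections have transmissibility $W$, with two exceptions. The face below $Z$ has transmissibility $K$. The face below the buffer of a former well of rate $q$ is \emph{weak}, with transmissibility $q/W$.

Consider an $\varepsilon/4$-solution, and let $F$ be the largest absolute flux through a weak face. Deleting the weak faces leaves three components, each with one well. Flow follows decreasing pressure and so has no cycles. Every flux is thus bounded by the total strength of the sources, which is at most $N^{O(1)}(1+F)$. Within a component, pressures differ from the well pressure by at most $N^{O(1)}(1+F)$. Hence $F\le O(1)+N^{O(1)}(1+F)/W$, and $F=O(1)$.

Up to errors $N^{O(1)}/W$, all new cells therefore have saturation $s_0$, each weak face carries its intended rate $q$, and each buffer below a cell $Z$ has pressure $1$. The balance in a buffer contributes a further error of at most $\varepsilon/2$. So the restriction to the old cells is an $\varepsilon$-solution with injected saturation $s_0$, and Lemma~\ref{lem:gate} applies.
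\end{proof}

\begin{remark}[Capillarity and gravity]
Suppose capillary pressure or gravity shifts each phase potential difference by at most $\delta$. On the reservoirs of Section~\ref{sec:gates}, each residual then changes by at most $7K\delta\max\lambda$, at every state. The hardness in Theorem~\ref{thm:step}(c), and Theorem~\ref{thm:jac}(b) below, therefore persist with tolerance $\varepsilon/2$ for a constant $\delta>0$.
\end{remark}

\begin{remark}[A tractable residual]\label{rem:lag}
The sequential implicit scheme evaluates $\lambda$ in \eqref{eq:flux} at $S^-$. Its pressure does not depend on $S$, so the proof of part (b) applies for all mobilities. The hardness comes entirely from evaluating the total mobility at the new time level.
\end{remark}

% ============================================================
\section{PINO: The Residual--Jacobian Tradeoff}\label{sec:jac}
% ============================================================

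\begin{theorem}[Small residual forces a large Jacobian]\label{thm:jac}
Suppose $\lambda$ is not constant, and let $\nu>0$. There are a reservoir, a step $\tau$, constants $\varepsilon,c>0$ and a polygonal path $x:[-1,1]\to(0,1)^N$ of previous states, along which every $\varepsilon$-solution has CFL number at most $\nu$, such that:
\begin{enumerate}[(a)]
\item the step from $x(0)$ has at least two exact solutions;
\item no continuous map assigns an $\varepsilon$-solution to every point of the path;
\item for $S^-$ uniform on $[0,1]^N$, every Lipschitz map $\cG:[0,1]^N\to\R^N\times[0,1]^N$ satisfies
\begin{equation}\label{eq:tradeoff}
\E\,\norm{R(\cG(S^-);S^-)}_\infty^2\ \cdot\ \E\bigl(1+\norm{D\cG(S^-)}\bigr)^2\ \ge\ c .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take two loaded gates $g,g'$ that feed each other, with outgoing signals $Y,Y'$. Add gates $h,h'$ without inputs, feeding $g$ and $g'$ respectively. Define $x(\xi)$ by the loads $\alpha_h=s_0+\ell\xi^+$ and $\alpha_{h'}=s_0+\ell(-\xi)^+$. Choose the constants as in Theorem~\ref{thm:step}(c).

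\textit{Step 1: Hysteresis.}
Apply Lemma~\ref{lem:gate} to any $\varepsilon$-solution. For $\xi\le0$, the gate $h$ outputs $0$. If also $Y\ge14$, then $g'$ outputs $0$, so $Y\ge15$. Thus $Y\notin[14,15)$ for $\xi\le0$. At $\xi=-1$, the gate $h'$ outputs $1$, so $g'$ outputs $0$ and $Y\ge15$.

It follows that $Y\ge15$ on every connected set of $\varepsilon$-solutions over $[-1,0]$ that meets $\xi=-1$. Symmetrically, $Y'\ge15$ on every such set over $[0,1]$ that meets $\xi=1$. By (G2), the two inequalities never hold together. This proves (b).

\textit{Step 2: Two exact solutions.}
Browder's theorem \cite{browder} states that a continuous family of self-maps of a cube, indexed by a compact interval, has a connected set of fixed points meeting both ends of the interval. Apply it to the map $\Phi$ of Theorem~\ref{thm:step}(a), over $[-1,0]$ and over $[0,1]$. At $\xi=0$ we obtain one exact solution with $Y\ge15$ and another with $Y'\ge15$. This proves (a).

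\textit{Step 3: The tradeoff.}
Let $w$ range over a small cube about $0$, so that $\norm{w}_\infty\le\tau\varepsilon/(2K^2)$ and $x+w$ stays in $[0,1]^N$. Let $\rho(\xi)$ be the residual norm of $\cG$ at $x(\xi)+w$. Wherever $\rho\le\varepsilon/2$, the output of $\cG$ is an $\varepsilon$-solution for $x(\xi)$. So $\max\rho>\varepsilon/2$ by (b).

On $\{\rho\le\varepsilon/2\}$ the pressures are bounded by Lemma~\ref{lem:gate}(a), and $R$ is locally Lipschitz. For almost every $w$, therefore, $|\rho'|\le C(1+\norm{D\cG})$ almost everywhere on that set. Either $\rho\ge\varepsilon/4$ everywhere, or $\rho$ crosses $[\varepsilon/4,\varepsilon/2]$ on an interval where $\int\rho|\rho'|\ge3\varepsilon^2/32$. In both cases
\[
\int_{-1}^1\rho(\xi)\bigl(1+\norm{D\cG(x(\xi)+w)}\bigr)\,d\xi\ge c'>0 .
\]
Integrating over $w$ bounds $\E[\norm{R}_\infty(1+\norm{D\cG})]$ below by a positive constant. The Cauchy--Schwarz inequality gives \eqref{eq:tradeoff}.
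\end{proof}

\begin{remark}[Effect of the physics weight]
The Jacobian estimate in \cite[Section 6]{source} starts from $\E\norm{R}^2=O(1/\lambda_R)$, where $\lambda_R$ is the weight of the penalty. In the setting of Theorem~\ref{thm:jac}, that bound forces the root-mean-square Jacobian to grow at least like $\lambda_R^{1/2}$. Part (a) also shows that no CFL restriction implies the coercivity hypothesis used there to obtain uniqueness. Disjoint copies of the reservoir have exponentially many exact solutions.
\end{remark}

% ============================================================
\section{Long-Horizon Forecasting: Continuum Theory}\label{sec:pde}
% ============================================================

The preceding obstructions can be avoided by changing the time discretization. The next one belongs to the differential equations. We assume \eqref{eq:window} throughout.

\subsection{The model and the simulation theorem}

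Let $\Omega\subset\R^3$ be a connected Lipschitz domain made of $N$ unit cubes, called \emph{blocks}. The porosity $\phi\in(0,1]$, permeability $\perm$, rates $q^I,q^P$ and injected saturation $\sigma$ are constant on each block. The rates are piecewise constant in time, with $\int q^I=\int q^P$. In terms of the global pressure, and with no-flow boundaries, the equations are
\begin{equation}\label{eq:pde}
\begin{gathered}
u=-\perm\lambda(S)\nabla p,\qquad \nabla\cdot u=q^I-q^P,\\
\phi\,\partial_tS+\nabla\cdot\bigl(f(S)u-\kappa\perm\nabla\beta(S)\bigr)=q^If(\sigma)-q^Pf(S).
\end{gathered}
\end{equation}
Here $\kappa\ge0$ is the strength of capillarity. The fixed function $\beta$ is Lipschitz and strictly increasing, with $\beta(0)=0$. Both $\sigma$ and the initial saturation take values in $[s_0,s_1]$.

\begin{definition}[Solution]
A \emph{solution} is a weak solution of \eqref{eq:pde}, with $p\in L^\infty_{\rm loc}([0,\infty);H^1(\Omega))$ and $S$ weakly continuous in time, such that for all $t$
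\begin{equation}\label{eq:admissible}
s_0\le S\le s_1,\qquad \kappa\int_t^{t+1}\!\!\int_\Omega\perm|\nabla\beta(S)|^2\le\beta(1)\Bigl(N+\sup_t\int_\Omega q^I\Bigr).
\end{equation}
The second condition is omitted when $\kappa=0$.
\end{definition}

For $\kappa>0$, weak solutions with $\beta(S)\in L^2_{\rm loc}(H^1)$ exist \cite{arbogast,chen}. They satisfy \eqref{eq:admissible} by the usual maximum principle and energy estimate, obtained by testing with $(\beta(S)-\beta(s_1))^+$, $(\beta(s_0)-\beta(S))^+$ and $\beta(S)$. We do not need uniqueness.

\begin{theorem}[Two-phase flow iterates Boolean circuits]\label{thm:pde}
Let $F:\{0,1\}^d\to\{0,1\}^d$ be given by a Boolean circuit of size $m\ge d$. One can construct in logarithmic space a reservoir with $\poly(m)$ blocks, rates of period $\Theta\le\poly(m)$, blocks $\Omega_1,\dots,\Omega_d$, a number $\kappa_0\ge1/\poly(m)$, and an initial state $S^x$ for each given $x\in\{0,1\}^d$, with the following property. For $0\le\kappa\le\kappa_0$, every solution starting from $S^x$ satisfies
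\[
\Bigl|\int_{\Omega_i}S(j\Theta)-s_{b}\Bigr|\le\frac{\ell}{4},\qquad b=(F^j(x))_i,\qquad\text{for all }i\le d\text{ and }j\ge0 .
\]
The nonzero coefficients and their inverses are bounded by $\poly(m)$. On each block, $S^x$ equals $s_0$ or $s_1$ and depends on at most one bit of $x$.
\end{theorem}

\subsection{The continuum reservoir}

Use the rails and collectors of Section~\ref{sec:gates}, now with $n=\lceil16/(c_0\ell)\rceil$ and one block per cell. Let $J$ be a sufficiently large fixed power of $N$, and put $\kappa_0=J^{-24}$. Make the following changes.
\begin{itemize}
\item Replace each rung, and each face $LH$, $A_kX_k$ and $X_kB_k$, by a block called a \emph{duct}. Merge the collectors entering a gate before they reach $L$. Each duct and each block $L,H,A_k,B_k$ then meets the rest of $\Omega$ only within two opposite faces. Separate unconnected parts by inactive blocks, using further layers for crossings.
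\item Remove the pressure wells and join all blocks $Z$ by one channel, the \emph{bus}. A rate well on the bus balances the total rate.
\item Set $\perm=1$ in rungs, $\perm=J$ in the other ducts, and $\perm=J^8$ elsewhere. Set $\phi=1/J$ in the blocks $X_k$, and $\phi=1$ elsewhere.
\item Keep the rates, with $J$ in place of $K$. Set $\sigma=s_1$ in the blocks $A_k$, and $\sigma=s_0$ elsewhere. \emph{Flush} the blocks $L,H,A_k,B_k$ and the ducts $LH$ by adding $J^{12}$ to both $q^I$ and $q^P$. Initially $S=\sigma$ on flushed blocks.
\item A \emph{clock} is a gate without inputs whose injection in $H$ can be lowered by $14$. In \eqref{eq:rail}, this acts as an incoming signal equal to $14$.
\end{itemize}

The connected components of $\{\perm=J^8\}$ are called \emph{nodes}. Together with the ducts other than rungs, they form a tree rooted at the bus.

We write $O_*(X)$ for a quantity bounded by $CN^CX$, where $C$ depends only on the constitutive laws. For $b\in\{0,1\}$, put
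\[
w_b=|S-s_b|,\qquad g_b=|f(S)-f(s_b)|,\qquad\text{so that}\quad c_0w_b\le g_b\le w_b/c_0 .
\]
Statements about pressures and fluxes hold for almost every time.

\subsection{Pressure and transport estimates}

\begin{lemma}[Flow through a duct]\label{lem:duct}
We have $\int_\Omega|u|^2=O_*(J^{10})$. Give a duct the longitudinal coordinate $z\in(0,1)$, oriented so that the drop $D$ in mean pressure between its end nodes is nonnegative. Let $U=\int u_z$, with integrals taken over the duct. For each $b$, up to additive errors $O_*(J^{-2})$,
\begin{equation}\label{eq:duct}
\frac{\perm D}{2}\le U\le\perm D,\qquad |U-\perm D\lambda(s_b)|\le\frac{2\perm D}{c_0}\int w_b,\qquad \int g_bu_z\ge\frac{c_0\perm D}{4}\int w_b .
\end{equation}
\end{lemma}

\begin{proof}
A connected union of at most $N$ blocks has Poincar\'e constant $O_*(1)$. Also $q^I-q^P=O_*(J)$, since flushing has no net rate. Testing the pressure equation with $p$ gives $\int_\Omega\perm|\nabla p|^2=O_*(J^2)$. This proves the bound on $u$. It also shows that, on each node, $p$ is within $O_*(J^{-3})$ of its mean in $H^1$.

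Let $P$ be the mean pressure of the node at $z=0$. Reflect the two deviations from the mean into the duct, and combine them with weights $1-z$ and $z$. This gives
\[
p=P-Dz+\pi+\zeta,\qquad \norm{\nabla\pi}_2=O_*(J^{-3}),
\]
where $\zeta$ vanishes on both end faces. Hence $\int\partial_z\zeta=0$, and $\zeta$ extended by zero is a test function. The duct has no net source, so
\[
\int\lambda|\nabla\zeta|^2=D\int(\lambda-\lambda(s_b))\,\partial_z\zeta-\int\lambda\nabla\pi\cdot\nabla\zeta .
\]
Therefore $\norm{\nabla\zeta}_2\le2D\norm{w_b}_2/c_0+O_*(J^{-3})$. Now $\norm{w_b}_2^2\le\ell\int w_b$ and $\ell\le c_0^3/8$. So any function $\chi$ with $|\chi|\le w_b/c_0$ satisfies
\begin{equation}\label{eq:chi}
\Bigl|\int\chi\,\partial_z\zeta\Bigr|\le\frac{c_0D}{4}\int w_b+O_*(J^{-3}).
\end{equation}

We have $u_z=\perm\lambda(D-\partial_z\zeta-\partial_z\pi)$ and $\perm\le J$. Taking $\chi=\lambda-\lambda(s_b)$ gives
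\[
\Bigl|U-\perm D\int\lambda\Bigr|\le\frac{c_0\perm D}{4}\int w_b+O_*(J^{-2}).
\]
This implies the second estimate. With $b=0$ and $7/8\le\lambda\le1-c_0w_0$, it implies the first. The third follows from \eqref{eq:chi} with $\chi=\lambda g_b\ge c_0w_b/2$.
\end{proof}

\begin{lemma}[Weighted mass balance]\label{lem:mass}
Let $\psi\ge0$ be Lipschitz with $|\nabla\psi|\le4$. Suppose each block on which $\psi$ is not zero either has no well, or is flushed with $\sigma=s_b$ and satisfies $|\nabla\psi|^2\le8\psi$. Then
\[
\frac{d}{dt}\int_\Omega\phi w_b\psi\le\int_{\rm unflushed}g_b\,u\cdot\nabla\psi-\int_{\rm flushed}w_b\psi+e(t),\qquad\sup_t\int_t^{t+1}|e|=O_*(J^{-2}).
\]
\end{lemma}

\begin{proof}
Subtract $f(s_b)$ times the pressure equation from the saturation equation. The sign of $S-s_b$ is fixed, so the derivative equals $\int g_bu\cdot\nabla\psi-\int q^Pg_b\psi$ plus a capillary term. By \eqref{eq:admissible}, the square of that term has integral $O_*(\kappa J^8J^{12})=O_*(J^{-4})$ over every unit time interval. On a flushed block, Young's inequality gives
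\[
g_b\,u\cdot\nabla\psi-q^Pg_b\psi\le-\tfrac12J^{12}g_b\psi+4J^{-12}|u|^2\le-w_b\psi+4J^{-12}|u|^2 .
\]
The last term has integral $O_*(J^{-2})$ by Lemma~\ref{lem:duct}.
\end{proof}

Define $a_k,r_k,y_k$ and $Y_e$ as before, using the signed duct fluxes $U$.

\begin{lemma}[Network equations]\label{lem:network}
The relations \eqref{eq:rail} hold exactly, and
\[
\frac13\le r_k\le1+O_*(1/J),\qquad|r_k-\lambda(s_b)|\le\frac3{c_0}\int_{\rm rung}w_b+O_*(1/J).
\]
\end{lemma}

\begin{proof}
Test the pressure equation with the function that is $1$ on a node and falls linearly to $0$ along its ducts. This shows that the outgoing fluxes sum to the net rate of the node, which gives \eqref{eq:rail}.

Normalize the mean pressure of the node containing the bus to $1$, and let $P$ be the largest absolute mean pressure of a node. By \eqref{eq:duct}, rung fluxes are $O(1+P)$. Summing over subtrees, each duct from $H$ to $L$ carries $J+O_*(1+P)$, and the other tree ducts carry $O_*(1+P)$. A path to the bus in the tree contains at most one duct $LH$. So \eqref{eq:duct} gives $P\le3+O_*((1+P)/J)$, and $P\le4$.

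Next apply Lemma~\ref{lem:mass} with $b=0$. Take $\psi=1$ on a duct $LH$ and $\psi=(1-z)^2$ on $L$ and $H$, where $z$ is the distance from the duct. The mass $M=\int w_0\psi$ starts at zero and satisfies $M'\le-M+e$. Hence $M=O_*(J^{-2})$ at all times. By \eqref{eq:duct}, the drop from $H$ to $L$ is $1+O_*(1/J)$. All other tree drops are $O_*(1/J)$. Every rung therefore has drop $1+O_*(1/J)$, and \eqref{eq:duct} gives the claims.
\end{proof}

\subsection{Switching and memory}

For a stage, call $A_k$ the \emph{inlet} when $b=1$, and $B_k$ the inlet when $b=0$. Define a continuous weight $\psi_b$ as follows. On the inlet it is $2(1-z)^2$, where $z$ is the distance from the duct leading to $X_k$. It falls linearly from $2$ to $1$ along that duct, and equals $1$ on $X_k$. It falls linearly to $0$ along the other two ducts of $X_k$, and vanishes elsewhere. Put
\[
M_b(t)=\int_\Omega\phi w_b\psi_b\le1,\qquad\eta=\bigl(c_0/(48n)\bigr)^2 .
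\]
The stage is \emph{settled at $b$} if $M_b\le\eta$, and \emph{valid at $b$} if $M_b\le2\eta$. A gate is settled or valid at $b$ if all its stages are.

Since $0\le w_b\le1$, we have $M_b\ge\int_{\rm rung}w_b(1-z)\ge\frac12(\int_{\rm rung}w_b)^2$. By Lemma~\ref{lem:network}, a stage that is valid at $b$ therefore satisfies
\begin{equation}\label{eq:read}
\int_{\rm rung}w_b\le2\sqrt\eta\le\frac\ell4,\qquad|y_k-(1-\lambda(s_b))|\le\frac1{4n}.
\end{equation}
As $n(1-\lambda(s_1))\ge16$, a valid gate has signals at most $1/4$ if $b=0$, and at least $15$ if $b=1$.

Say that a stage is \emph{driven to $1$} if $a_k\ge2$, and \emph{driven to $0$} if $a_k\le-1$.

\begin{lemma}[Switching]\label{lem:switch}
Put $\gamma=c_0/32$. If a stage is driven to $b$ during $[t_0,t]$, then
\[
M_b(t)\le e^{-\gamma(t-t_0)}M_b(t_0)+\eta/2 .
\]
In particular, it is settled once $t-t_0\ge t_1:=\gamma^{-1}\log(2/\eta)$.
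\end{lemma}

\begin{proof}
The fluxes in the three ducts are $a_k$, $a_k-r_k$ and $r_k$. Each is at least $1/3$ in the direction in which $\psi_b$ decreases. By \eqref{eq:duct}, $\perm D\ge1/4$ in that direction. Each duct thus contributes at most $-\frac{c_0}{16}\int w_b+O_*(J^{-2})$ in Lemma~\ref{lem:mass}. The block $X_k$ contributes nothing to the derivative and at most $1/J$ to $M_b$. Since $\psi_b\le2$,
\[
M_b'\le-\gamma M_b+O_*(1/J)+e(t).
\]
Integrating gives the claim with error $O_*(1/J)$, uniformly in $t$. This error is at most $\eta/2$ by the choice of $J$.
\end{proof}

Consider assignments of bits to some of the gates. An assignment \emph{forces} a gate to $1$ if it gives all its predecessors the value $0$, and to $0$ if it gives some predecessor the value $1$. A clock is instead forced to $0$ when its injection is lowered, and to $1$ otherwise. An assignment is \emph{self-supporting} if it forces each of its own values.

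\begin{lemma}[Holding and propagation]\label{lem:hold}
On a time interval that starts at $t_0$ and has constant rates:
\begin{enumerate}[(a)]
\item a self-supporting assignment that is settled at $t_0$ remains valid throughout;
\item if an assignment is valid throughout, every gate that it forces is settled at the forced value from time $t_0+2nt_1$ on.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a valid assignment forces a gate to $1$. By \eqref{eq:rail} and $y_k\ge-O_*(1/J)$, all its stages are driven to $1$. Suppose instead that it forces the gate to $0$. If the earlier stages on the rail are valid at $0$, then \eqref{eq:read} gives
\[
a_k\le6-14+5+\tfrac12+O_*(1/J)\le-1,
\]
so stage $k$ is driven to $0$. Part (b) follows from Lemma~\ref{lem:switch} by induction over the at most $2n$ stages.

For (a), the masses are continuous in time. Suppose one of them reaches $2\eta$, and take the first such time. Until then, every stage of every assigned gate is driven to its value. Lemma~\ref{lem:switch} bounds its mass by $3\eta/2$, a contradiction.
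\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
We use the standard two-bank register of digital logic.

\textit{Step 1: The circuit.}
A \emph{latch} with data input $a$ and clock input $c$ consists of the gates
\[
\mathit{set}=\mathrm{NOR}(c,\neg a),\quad\mathit{reset}=\mathrm{NOR}(c,a),\quad Q=\mathrm{NOR}(\mathit{reset},\bar Q),\quad\bar Q=\mathrm{NOR}(\mathit{set},Q).
\]
Take two banks of $d$ latches, with clocks $c_1$ and $c_2$. The gates $Q$ of bank 1 feed an acyclic NOR circuit for $F$, whose outputs are the data of bank 2. The gates $Q$ of bank 2 are the data of bank 1. Double inverters provide the fan-out.

A period has four phases, with $(c_1,c_2)=(1,0),(1,1),(0,1),(1,1)$. Each phase lasts $\lceil2nt_1\rceil$ times the number of gates. Suppose a self-supporting assignment is settled at the start of a phase. By Lemma~\ref{lem:hold}, its closure under forcing is settled at the end.

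\textit{Step 2: One period.}
Say that a bank \emph{holds} $x$ if the following assignment is settled: its clock is $1$, the copies of the clock have the implied values, all its set and reset gates are $0$, and $(Q,\bar Q)=(x,\neg x)$. This assignment is self-supporting while that clock is $1$.

Suppose bank 1 holds $x$ at the start of a period. The first phase settles the circuit for $F$, and gives bank 2 the values $Q=F(x)$.

At the start of the second phase, remove from the assignment the clock $c_2$, its copies, and those set and reset gates of bank 2 that have value $1$. The rest is self-supporting. Indeed, in each latch of bank 2, the remaining set or reset gate is forced to $0$ by the data. Together with that gate, $Q$ and $\bar Q$ force each other. The second phase settles $c_2=1$ and its consequences, so bank 2 then holds $F(x)$.

The last two phases repeat this argument with the banks exchanged and the identity in place of $F$. At the end of the period, bank 1 holds $F(x)$.

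\textit{Step 3: Input and output.}
Consider the assignment in which bank 1 holds $x$. Let $S^x=s_1$ on all blocks $A_k$, and on each $X_k$ and its three ducts in the gates assigned $1$. Let $S^x=s_0$ elsewhere. The relevant masses vanish, so bank 1 holds $x$ at time $0$.

Let $\Omega_i$ be a rung of the $i$th gate $Q$ of bank 1. Induction on $j$ and \eqref{eq:read} give the stated estimate. Placing the gates in a row and giving each collector its own track makes the construction computable in logarithmic space.
\end{proof}

\subsection{Consequences for surrogates}

\begin{corollary}[Limits of long-horizon prediction]\label{cor:forecast}
Suppose $\lambda$ is not constant. Consider predicting the saturation of a solution of \eqref{eq:pde}, with $\kappa>0$, to accuracy $\ell/5$, either in $L^2(\Omega)$ or only in its mean over a given block.
\begin{enumerate}[(a)]
\item At polynomial horizons, this is $\mathsf P$-hard. Unless $\mathsf P\subseteq\mathsf{NC}/\poly$, there is a sequence of reservoirs on which no networks of polynomial size and polylogarithmic depth perform it. For an autoregressive model, depth is counted over the whole rollout.
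\item With the horizon given in binary, it is $\PSPACE$-hard. Unless $\PSPACE\subseteq\mathsf P/\poly$, no polynomial-size networks of any depth perform it.
\item There are a reservoir with constant rates and a number $c>0$ such that solutions with arbitrarily close initial states in $L^\infty$ can be at $L^1$ distance at least $c$ at all large times.
\end{enumerate}
\end{corollary}

\begin{proof}
Such a prediction determines a chosen bit of $F^j(x)$ in Theorem~\ref{thm:pde}. For $j=1$ this is the $\mathsf P$-complete circuit value problem \cite{ladner}. For $j$ in binary, let $F$ be the step map of a polynomial-space machine, with halting configurations fixed. For a fixed language, $F$ and hence the reservoir depend only on the input length. This proves (a) and (b).

For (c), take two inverters that feed each other. The assignments $(1,0)$ and $(0,1)$ are self-supporting. Join their initial states by a finite chain of convex combinations with arbitrarily small spacing, and choose a solution from each. Call a solution \emph{captured} if $(1,0)$ is settled at some time. The first solution is captured. The last is not, by Lemma~\ref{lem:hold}(a) and \eqref{eq:read}.

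So some captured solution is adjacent in the chain to one that is not. For the former, Lemmas~\ref{lem:switch} and~\ref{lem:hold} show that all masses associated with $(1,0)$ are eventually at most $3\eta/4$. For the latter, one of them exceeds $\eta$ at every time. Since $\phi\psi_b\le2$, their $L^1$ distance is eventually at least $\eta/8$.
\end{proof}

Part (c) shows that a time-uniform rollout bound proportional to the one-step error cannot hold for all reservoirs and wells. A single arbitrarily small error can leave a permanent error of fixed size, even if the later evolution is exact.

% ============================================================
\section{Conclusion}
% ============================================================

The dependence of total mobility on saturation is enough to make a reservoir compute, and this limits both solvers and surrogates.

\textbf{The timestep (Section~\ref{sec:step}).}
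The fully implicit step is solvable in polynomial time when the total mobility is constant, and is $\PPAD$-complete otherwise. A polynomial-time nonlinear solver for all reservoirs would therefore compute Nash equilibria.

\textbf{The physics penalty (Section~\ref{sec:jac}).}
The implicit residual need not have a continuous branch of approximate zeros, and reducing it can force the Jacobian to grow. The sequential implicit residual of Remark~\ref{rem:lag} always has a unique, efficiently computable zero, which makes it a safer training target in this respect.

\textbf{The forecast (Section~\ref{sec:pde}).}
Under standard complexity assumptions, no shallow network of polynomial size replaces sequential time stepping on all reservoirs. This construction uses two injected mixtures, many wells and polynomially large contrast.

Three questions remain open:
(a) whether the timestep is hard without sealing faults and with small permeability contrast;
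(b) whether the continuum theorem holds with contrast independent of the reservoir size;
(c) which geostatistical priors make these problems tractable on average.

\end{document}
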